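# Sharp convergence conditions and optimal parameters of the PAHSS-PTS iterative methods for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the PAHSS-PTS iteration of Li and Ma for saddle point problems with a symmetric positive definite leading block $A$. Its preconditioners $P$ and $Q$ may be arbitrary symmetric positive definite matrices, whereas the earlier analysis required $P=A$. Given spectral bounds for $A^{-1}P$ and for the preconditioned Schur complement, we find the necessary and sufficient condition for convergence on all problems obeying these bounds. When it holds, we also find the exact worst-case convergence factor. If the ratio $\kappa$ of the Schur complement bounds exceeds $1$, this factor has a unique minimizing pair of parameters, which we characterize. The minimum lies between $(\kappa-1)/(\kappa+4.68)$ and $(\kappa-1)/(\kappa+1)$. For $P=A$ the results are exact for each individual problem, and they settle the parameter question left open by Li and Ma.

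**Keywords** Saddle point problems, PAHSS-PTS alternating splitting, convergence region, convergence factor, optimal parameters.

**MSC(2010)** 65F10, 65F08, 65F50.

## 1. Introduction

This paper concerns the saddle point problem

$$\begin{pmatrix}A&B\\B^\top&O\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\tag{1.1}$$

with $A\in\mathbb R^{m\times m}$ symmetric positive definite (SPD) and $B\in\mathbb R^{m\times n}$ of rank $n$. Its applications are surveyed in [6]. Throughout, $Q\in\mathbb R^{n\times n}$ is SPD and $G=Q^{-1}B^\top A^{-1}B$. The extreme eigenvalues of $G$ are $\mu_{\min}$ and $\mu_{\max}$, and $\kappa=\mu_{\max}/\mu_{\min}$.

Many stationary methods are available for (1.1). The preconditioned Uzawa method has optimal convergence factor $(\kappa-1)/(\kappa+1)$ [8]. Bai, Parlett and Wang [3] obtained $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for the GSOR method, and Huang and Wang [10] proved that the three-parameter Uzawa method of [4] with exact solves has the same optimum. Methods with a general preconditioner for $A$ were analysed by Bank, Welfert and Yserentant [5], Zulehner [15], Notay [12, 13], and Chen and Wu [7]. A separate family, including the PHSS, AHSS and PAHSS methods [1, 2, 9], comes from the Hermitian and skew-Hermitian splitting.

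Li and Ma [11] alternated a PAHSS half-step with a preconditioned triangular splitting (PTS) half-step. Their scheme contains parameters $\omega,\tau>0$ and SPD matrices $P,Q$. For $P=A$, their Theorem 3.1 gives convergence under the conditions

$$\mu_{\max}<\frac{\tau(1+2\omega)}{\omega},\qquad \mu_{\max}<\frac{4\tau\omega(1+\omega)+\tau^2\omega(4+3\omega)+2\tau(1+\tau)}{3\tau\omega+2\tau+1},\qquad \mu_{\min}>\frac{\tau^2\omega^2}{3\omega\tau+2\tau+2\omega+1}.\tag{1.2}$$

They left open the optimal parameters and the choice of $Q$. We know of no later improvement of this theorem.

We obtain the following results.

- For arbitrary SPD $P$, three matrix inequalities guarantee a prescribed convergence factor, and two of them are necessary. In an explicit range of parameters, a single inequality characterizes convergence (Theorem 3.1).
- For the class of problems with given spectral bounds, we determine the exact convergence region and, within it, the exact worst-case factor (Theorem 3.2).
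- For $\kappa>1$, we determine the unique parameters minimizing this factor (Theorem 4.1). When $P=A$, they are optimal for the individual problem and follow from one scalar equation (Corollary 4.1).

For $P=A$ the eigenvalue problem splits into the quadratics found in [11]. For general $P$ it does not, and the main step is to control rational equations with arbitrarily many poles (Lemma 3.4). The closest work with a general preconditioner treats the symmetrized inexact Uzawa method [7, 12, 13]. That method results from deleting the first update of $y$ in (2.1) below, so its analysis does not cover the present scheme.

Section 2 sets up the iteration, and Section 3 analyses its convergence. Optimal parameters are derived in Section 4. Section 5 contains two examples, and Section 6 concludes.

## 2. The PAHSS-PTS methods

Let $P\in\mathbb R^{m\times m}$ be any SPD matrix, not necessarily commuting with $A$. With $\Lambda=\operatorname{diag}(\omega P,\tau Q)$, the two half-steps of [11] use the splitting matrices

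$$\Lambda+\begin{pmatrix}A&O\\O&O\end{pmatrix}\qquad\text{and}\qquad\Lambda+\begin{pmatrix}A&B\\O&Q\end{pmatrix}$$

for the system obtained from (1.1) by changing the sign of the second block row. Put

$$W=A+\omega P,\qquad p=\frac1\tau,\qquad q=\frac1{1+\tau}=\frac p{1+p}.$$

**The PAHSS-PTS method.** Starting from $(x^{(0)},y^{(0)})$, compute for $k=0,1,\dots$

$$\begin{cases}x^{(k+\frac12)}=x^{(k)}+W^{-1}(f-Ax^{(k)}-By^{(k)}),\\ y^{(k+\frac12)}=y^{(k)}+pQ^{-1}(B^\top x^{(k)}-g),\\ y^{(k+1)}=y^{(k+\frac12)}+qQ^{-1}(B^\top x^{(k+\frac12)}-g),\\ x^{(k+1)}=x^{(k+\frac12)}+W^{-1}(f-Ax^{(k+\frac12)}-By^{(k+1)}).\end{cases}\tag{2.1}$$

For $P=A$ this is algorithm (2.7) of [11]. Define

$$E=I-A^{1/2}W^{-1}A^{1/2},\qquad Z=A^{-1/2}BQ^{-1/2}.$$

The matrix $E$ is symmetric. Its eigenvalues are $\omega\gamma/(1+\omega\gamma)\in(0,1)$, where $\gamma$ runs over the eigenvalues of $A^{-1}P$. The matrix $Z^\top Z$ is similar to $G$.

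Let $(x^*,y^*)$ solve (1.1). In the variables $u=A^{1/2}(x-x^*)$ and $v=Q^{1/2}(y-y^*)$, one step of (2.1) reads

$$u'=Eu-(I-E)Zv,\qquad v^+=v+Z^\top(pu+qu'),\qquad u^+=Eu'-(I-E)Zv^+.$$

Hence the iteration matrix is similar to $T=\mathcal L^{-1}\mathcal R$, where

$$\mathcal L=\begin{pmatrix}I&(I-E)Z\\O&I\end{pmatrix},\qquad \mathcal R=\begin{pmatrix}E^2&-E(I-E)Z\\Z^\top(pI+qE)&I-qZ^\top(I-E)Z\end{pmatrix}.$$

We write $\rho(T)$ for its spectral radius and $\|\cdot\|$ for the Euclidean norm. The notation $X\prec Y$ means that $Y-X$ is SPD.

## 3. Convergence analysis of the PAHSS-PTS methods

The analysis uses the functions

$$h(e,\lambda)=\frac{(1-e)[(p+q+qe)\lambda+pe]}{\lambda-e^2},\qquad j(e,r)=\frac{pe(1-e)}{r^2-e^2},$$

and the monic quadratic

$$\chi(\lambda;e,\mu)=(\lambda-e^2)\,[\lambda-1+\mu h(e,\lambda)].\tag{3.1}$$

The constant term of $\chi$ is $e^2+p\mu e(1-e)$. Let $\sigma(e,\mu)$ be the largest modulus of its roots.

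**Lemma 3.1** ([14], rescaled)**.** *Let $r>0$, and let $\chi$ be a real monic quadratic with constant term $d$. Its roots lie in $|\lambda|<r$ if and only if $|d|<r^2$, $\chi(r)>0$ and $\chi(-r)>0$. The same equivalence holds with all inequalities non-strict.*

**Lemma 3.2.** *Put $F(\lambda)=(\lambda-1)I+Z^\top h(E,\lambda)Z$. If $\lambda$ is not an eigenvalue of $E^2$, then*

$$\det(\lambda I-T)=\det(\lambda I-E^2)\det F(\lambda).$$

**Proof.** We have $\det\mathcal L=1$ and

$$\lambda\mathcal L-\mathcal R=\begin{pmatrix}\lambda I-E^2&(I-E)(\lambda I+E)Z\\-Z^\top(pI+qE)&(\lambda-1)I+qZ^\top(I-E)Z\end{pmatrix}.\tag{3.2}$$

Since $(p+qe)(\lambda+e)+q(\lambda-e^2)=(p+q+qe)\lambda+pe$, the Schur complement of the leading block is $F(\lambda)$. □

**Lemma 3.3.** *Let $0<r\le1$. For $0\le e<r$, the function $j(e,r)$ is increasing in $e$, the function $h(e,r)$ is positive and nondecreasing, and $h(e,-r)$ is positive and strictly decreasing.*

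**Proof.** These properties can be read from

$$j(e,r)=p\,\frac e{r+e}\,\frac{1-e}{r-e},\qquad h(e,-r)=\frac{p(1-e)(r-e)+qr(1-e^2)}{r+e^2},\tag{3.3}$$

and from $h(e,r)=pU(e)+qV(e)$, where

$$U(e)=\frac{(1-e)(r+e)}{r-e^2}=1+\frac{(1-r)e}{r-e^2},\qquad V(e)=r+\frac{r(1-r)}{r-e^2}.\tag{3.4}$$

This proves the lemma. □

The next lemma extends the sufficiency part of Lemma 3.1 from (3.1) to sums with any number of poles. Its last step is the classical single-sign-change argument behind Chebyshev's sum inequality.

**Lemma 3.4.** *Let $0<e_i<r\le1$ and $w_i\ge0$ for finitely many indices $i$, and put*

$$\Phi(\lambda)=\lambda-1+\sum_i w_ih(e_i,\lambda).$$

*If $\sum_iw_i\,j(e_i,r)<1$, $\Phi(r)>0$ and $\Phi(-r)<0$, then $\Phi$ has no zero with $|\lambda|\ge r$.*

**Proof.** Suppose that $\lambda_1$ is such a zero. We first find a second one. All poles of $\Phi$ lie in $(0,r)$. Since $\Phi(r)>0$, some $w_i$ is positive, and so $\Phi>0$ on $[1,\infty)$.

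- If $\lambda_1$ is not real, take $\lambda_2=\bar\lambda_1$.
- If $\lambda_1>0$, then $\lambda_1\in(r,1)$. As $\Phi$ is positive at both endpoints, this interval contains a second zero $\lambda_2$, counting multiplicity.
- If $\lambda_1<0$, the same argument applies on $(-\infty,-r)$, because $\Phi(-r)<0$ and $\Phi(\lambda)\to-\infty$ as $\lambda\to-\infty$.

In each case the real polynomial $\Pi(\lambda)=(\lambda-\lambda_1)(\lambda-\lambda_2)=\lambda^2-S\lambda+R$ satisfies

$$R\ge r^2,\qquad\Pi(1)>0,\qquad\Pi(e_i^2)>0.$$

Let $\xi_i+\eta_i\lambda$ interpolate $h(e_i,\lambda)/(1-\lambda)$ at $\lambda_1,\lambda_2$, in the Hermite sense if they coincide. The coefficients $\xi_i,\eta_i$ are real. Since $\Phi(\lambda)/(1-\lambda)$ vanishes at both nodes,

$$\sum_iw_i\xi_i=1,\qquad\sum_iw_i\eta_i=0.\tag{3.5}$$

Fix $i$ and omit it from the notation. Modulo $\Pi$,

$$(1-\lambda)(\lambda-e^2)\equiv d_1\lambda+d_0,\qquad d_0=R-e^2>0,\qquad d_1=1+e^2-S.$$

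The interpolation conditions say that $(d_1\lambda+d_0)(\xi+\eta\lambda)$ is congruent to the numerator of $h(e,\lambda)$. Comparing coefficients gives

$$d_0\xi-Rd_1\eta=pe(1-e),\qquad d_1\xi+(d_0+Sd_1)\eta=(1-e)(p+q+qe).\tag{3.6}$$

The determinant of this system is $(d_1\lambda_1+d_0)(d_1\lambda_2+d_0)=\Pi(1)\Pi(e^2)>0$. Therefore

$$\eta=\frac{e(1-e)\,\psi(e)}{\Pi(1)\Pi(e^2)},\qquad\psi(e)=(p+q)\Big(\frac Re-e\Big)+q(R-e^2)-p(1+e^2-S).$$

The function $\psi$ is strictly decreasing for $e>0$. Hence there is $e_0\in[\min_i e_i,\max_i e_i]$ such that $\eta_i(e_i-e_0)\le0$ for all $i$. By (3.5),

$$\sum_i\frac{w_i\eta_i}{R-e_i^2}=\sum_iw_i\eta_i\Big(\frac1{R-e_i^2}-\frac1{R-e_0^2}\Big)\le0.\tag{3.7}$$

Since $d_1=\Pi(1)-d_0$, the first equation of (3.6) can be written as

$$\frac{pe(1-e)}{R-e^2}=\xi+R\eta-R\,\Pi(1)\frac{\eta}{R-e^2}.$$

Summing with the weights $w_i$ and using (3.5), (3.7) and $R\ge r^2$, we obtain

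$$\sum_iw_i\,j(e_i,r)\ge\sum_iw_i\frac{pe_i(1-e_i)}{R-e_i^2}\ge1.$$

This contradicts the hypothesis. □

**Theorem 3.1.** *Let $A,P,Q$ be SPD, let $B$ have full column rank, and let $\|E\|<r\le1$. Consider the conditions*

$$\text{(C1)}\ \ Z^\top j(E,r)Z\prec I,\qquad\text{(C2)}\ \ (1-r)I\prec Z^\top h(E,r)Z,\qquad\text{(C3)}\ \ Z^\top h(E,-r)Z\prec(1+r)I.$$

*(a) If all three hold, then $\rho(T)<r$.*

*(b) If $\rho(T)<r$, then (C2) and (C3) hold.*

*(c) Let $s$ be the largest eigenvalue of $\omega A^{-1}P$, and assume*

$$4s^2(1+s)\le1+\frac{\tau}{1+\tau}(1+2s)^2.\tag{3.8}$$

*Then the method converges if and only if (C3) holds with $r=1$. Inequality (3.8) is true for every $\tau>0$ when $s\le0.419$.*

**Proof.** (a) Suppose that $T$ has an eigenvalue $\lambda_1$ with $|\lambda_1|\ge r$. By Lemma 3.2, $F(\lambda_1)v=0$ for a unit vector $v\in\mathbb C^n$. Let $e_i$ be the distinct eigenvalues of $E$, and let $w_i$ be the squared norm of the projection of $Zv$ onto the corresponding eigenspace. Then $v^*F(\lambda)v$ is the function $\Phi$ of Lemma 3.4, and (C1)–(C3) supply the three hypotheses of that lemma. This contradicts $\Phi(\lambda_1)=0$.

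(b) For real $\lambda$ with $|\lambda|\ge r$, the matrix $F(\lambda)$ is symmetric, continuous in $\lambda$ and nonsingular. It is positive definite for large positive $\lambda$, so $F(r)$ is positive definite. Likewise $F(-r)$ is negative definite. These are (C2) and (C3).

(c) For $r=1$, condition (C2) always holds, because $h(e,1)=p+q$. At $e=\|E\|=s/(1+s)$ we have

$$j(e,1)=\frac{ps}{1+2s},\qquad h(e,-1)=\frac{p+q+2qs}{1+2s+2s^2}.\tag{3.9}$$

Thus (3.8) is equivalent to $2j(e,1)\le h(e,-1)$. By Lemma 3.3, this inequality then holds at every eigenvalue of $E$. So (C3) implies (C1), and the equivalence follows from (a) and (b). Finally, $4s^2(1+s)<1$ for $s\le0.419$. □

With $Y=\omega A^{-1}P$, conditions (C1) and (C3) for $r=1$ take the form

$$B^\top\big[A^{-1}-(A+2\omega P)^{-1}\big]B\prec2\tau Q,\qquad B^\top(I+2Y+2Y^2)^{-1}\big[(p+q)I+2qY\big]A^{-1}B\prec2Q.$$

We now suppose that only spectral bounds are known. Fix $0<\gamma_-\le\gamma_+$ and $0<\mu_-\le\mu_+$. Let $\mathcal C$ be the class of all $(A,B,P,Q)$ as above, of any dimensions, such that

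$$\operatorname{spec}(A^{-1}P)\subset[\gamma_-,\gamma_+],\qquad\operatorname{spec}(G)\subset[\mu_-,\mu_+].$$

Put

$$a=\frac{\omega\gamma_-}{1+\omega\gamma_-},\qquad b=\frac{\omega\gamma_+}{1+\omega\gamma_+},\qquad\varrho(\omega,\tau)=\max\{\sigma(a,\mu_-),\ \sigma(a,\mu_+),\ \sigma(b,\mu_+)\}.$$

**Lemma 3.5.** *For $0<r\le1$, we have $\varrho\le r$ if and only if*

$$b^2+p\mu_+b(1-b)\le r^2,\qquad\mu_+h(a,-r)\le1+r,\qquad\mu_-h(a,r)\ge1-r.\tag{3.10}$$

*Moreover, $\varrho<r$ if and only if all three inequalities are strict.*

**Proof.** The first inequality is equivalent to $b<r$ together with $\mu_+j(b,r)\le1$. Necessity follows from Lemma 3.1 and (3.1). Conversely, (3.10) and Lemma 3.3 give

$$\mu\,j(e,r)\le1,\qquad\mu h(e,-r)\le1+r,\qquad\mu h(e,r)\ge1-r\tag{3.11}$$

for all $e\in[a,b]$ and $\mu\in[\mu_-,\mu_+]$. Lemma 3.1 then yields $\sigma(e,\mu)\le r$. The strict case is identical. □

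**Theorem 3.2.** *Let $\omega,\tau>0$.*

*(a) The method converges for every problem in $\mathcal C$ if and only if*

$$\mu_+<\min\left\{\tau\Big(2+\frac1{\omega\gamma_+}\Big),\ \frac{2\tau(1+\tau)(1+2\omega\gamma_-+2\omega^2\gamma_-^2)}{1+2\tau+2\tau\omega\gamma_-}\right\}.\tag{3.12}$$

*(b) Under (3.12), $\max_{\mathcal C}\rho(T)=\varrho(\omega,\tau)<1$. One problem with $m=n=3$ attains the maximum for all such $\omega,\tau$.*

*(c) Under (3.12), for each $r\in(\varrho,1)$ there is a constant $C$ such that $\|T^k\|\le Cr^k$ for all $k\ge0$ and all problems in $\mathcal C$. It depends only on $r,\omega,\tau,\gamma_\pm,\mu_\pm$.*

**Proof.** For $r=1$, the third inequality of (3.10) is automatically strict. By (3.9) and Lemma 3.5, condition (3.12) is therefore equivalent to $\varrho<1$.

Assume $\varrho<r\le1$. Then the inequalities (3.11) are strict. For a problem in $\mathcal C$, the spectrum of $E$ lies in $[a,b]$ and that of $Z^\top Z$ lies in $[\mu_-,\mu_+]$. Hence (C1)–(C3) hold, and Theorem 3.1 gives $\rho(T)<r$. Letting $r$ decrease to $\varrho$ gives $\rho(T)\le\varrho$.

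Next take

$$A=Q=I_3,\qquad P=\operatorname{diag}(\gamma_-,\gamma_-,\gamma_+),\qquad B=\operatorname{diag}(\sqrt{\mu_-},\sqrt{\mu_+},\sqrt{\mu_+}).$$

By Lemma 3.2, the characteristic polynomial of $T$ is $\chi(\lambda;a,\mu_-)\chi(\lambda;a,\mu_+)\chi(\lambda;b,\mu_+)$. Thus $\rho(T)=\varrho$ for all $\omega,\tau$. This proves (a) and (b).

For (c), let $K(\lambda)$ be the convex hull of the numbers $\lambda-1+\mu h(e,\lambda)$ with $e\in[a,b]$ and $\mu\in[\mu_-,\mu_+]$. By the strict form of (3.11), each point of $K(\lambda)$ is the value at $\lambda$ of a function $\Phi$ satisfying the hypotheses of Lemma 3.4. So the union of the sets $K(\lambda)$ over $|\lambda|=r$ does not contain $0$. This union is compact by Carathéodory's theorem, and hence has a distance $\delta>0$ from $0$.

For a problem in $\mathcal C$ and a unit vector $v$, we have $v^*F(\lambda)v\in K(\lambda)$. Therefore $\|F(\lambda)^{-1}\|\le1/\delta$ on $|\lambda|=r$. Also $\|(\lambda I-E^2)^{-1}\|\le1/(r-b^2)$ and $\|Z\|^2\le\mu_+$. Block inversion of (3.2) now bounds $(\lambda I-T)^{-1}=(\lambda\mathcal L-\mathcal R)^{-1}\mathcal L$ on this circle, uniformly over $\mathcal C$. Cauchy's integral formula for $T^k$ gives (c). □

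**Corollary 3.1.** *Let $P=A$. The method converges if and only if*

$$\mu_{\max}<\min\left\{\frac{\tau(1+2\omega)}\omega,\ \frac{2\tau(1+\tau)(1+2\omega+2\omega^2)}{1+2\tau+2\tau\omega}\right\}.\tag{3.13}$$

*In that case $\rho(T)=\max\{\sigma(a,\mu_{\min}),\sigma(a,\mu_{\max})\}$, where $a=\omega/(1+\omega)$.*

**Proof.** Take $\gamma_\pm=1$, $\mu_-=\mu_{\min}$ and $\mu_+=\mu_{\max}$. Since $E=aI$, Lemma 3.2 shows that $\chi(\lambda;a,\mu)$ divides the characteristic polynomial of $T$ for each eigenvalue $\mu$ of $G$. Hence $\rho(T)\ge\varrho$, and Theorem 3.2 applies. □

This special case can also be derived directly from equation (3.1) of [11]. It shows that the third condition in (1.2) is unnecessary. The second bound in (3.13) is strictly larger than the second bound in (1.2): its numerator is larger by $\tau^2\omega^2$, and its denominator is smaller by $\tau\omega$.

**Remark 3.1.** Suppose that $B\ne O$ is rank deficient and (1.1) is consistent. The component of $v$ in $\ker Z$ stays constant and does not affect the other components. These follow the same iteration with $Z$ restricted to $(\ker Z)^\perp$. Our results therefore carry over to semi-convergence, with $T$ restricted accordingly and only the positive eigenvalues of $G$ taken into account.

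## 4. Optimal parameters of the PAHSS-PTS methods

In this section $\kappa=\mu_+/\mu_->1$. We use $p=1/\tau$ as the second parameter, so that $q=p/(1+p)$. Let $x_0=0.5436\ldots$ be the positive root of $x^3+x^2+x=1$, and put

$$c=\frac4{1-x_0^2}=5.678\ldots.$$

**Lemma 4.1.** *Fix $r\in(0,1)$. Among the pairs $(\omega,p)$ satisfying the first two inequalities of (3.10), exactly one, denoted $(\omega_r,p_r)$, makes both equalities. It depends continuously on $r$, and it is the unique maximizer of $H=h(a,r)$ among these pairs.*

**Proof.** The first inequality requires $b<r$, which confines $\omega$ to an interval $(0,\bar\omega)$. On this interval the two inequalities read $p\le p_1(\omega)$ and $p\le p_2(\omega)$. Here

$$p_1=\frac{r^2-b^2}{\mu_+b(1-b)},$$

and $p_2$ is the unique positive solution of $\mu_+h(a,-r)=1+r$. The latter exists because $h(a,-r)$ increases from $0$ to $\infty$ with $p$. By Lemma 3.3, $p_2$ is strictly increasing in $\omega$.

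Let a dot denote $\omega\,d/d\omega$. Then $\dot a=a(1-a)$, $\dot b=b(1-b)$, and

$$\dot p_1=-\ell(b)\,p_1,\qquad\ell(b)=\frac{(r-b)^2+2br(1-r)}{r^2-b^2}>0.$$

Thus $p_1$ decreases strictly from $\infty$ to $0$, and the two graphs cross at exactly one point $(\omega_r,p_r)$. Since $p_1-p_2$ is continuous in $(\omega,r)$ and strictly decreasing in $\omega$, this point is continuous in $r$.

The function $H$ is strictly increasing in $p$ and nondecreasing in $\omega$. So it suffices to consider $p=\min\{p_1,p_2\}$, and $H$ increases strictly along $p=p_2(\omega)$. It remains to show that $H$ decreases strictly along $p=p_1(\omega)$.

On this curve $\dot q<0$ and $q<p$. Also $U',V'\ge0$ by (3.4). Hence

$$\dot H<p\big[-\ell(b)U(a)+a(1-a)\big(U'(a)+V'(a)\big)\big]=pU(a)\,[\vartheta(a)-\ell(b)],$$

where

$$\vartheta(a)=(1-r)\,\frac a{r+a}\cdot\frac{r+a^2+2ar}{r-a^2}.$$

The function $\vartheta$ is increasing on $(0,r)$, so $\vartheta(a)\le\vartheta(b)$. Moreover,

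$$2r(r-b^2)-(r-b)(r+b^2+2br)=r^2(1-b)^2+b\,[r(1-b)-b(r^2-b)]>0,$$

because $b(r^2-b)<b(1-b)<r(1-b)$. It follows that

$$\vartheta(b)<\frac{2br(1-r)}{r^2-b^2}<\ell(b).$$

Therefore $\dot H<0$. □

**Theorem 4.1.** *Let $\kappa=\mu_+/\mu_->1$. The system*

$$b^2+p\mu_+b(1-b)=r^2,\qquad\mu_+h(a,-r)=1+r,\qquad\mu_-h(a,r)=1-r\tag{4.1}$$

*has exactly one solution $(\omega,\tau,r)=(\omega_*,\tau_*,\rho_*)$ with $\omega,\tau>0$ and $0<r<1$. The pair $(\omega_*,\tau_*)$ is the unique global minimizer of $\sup_{\mathcal C}\rho(T)$, and the minimum is $\rho_*$. Furthermore,*

$$\max\left\{\frac{\kappa-1}{\kappa-1+c},\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right\}<\rho_*<\frac{\kappa-1}{\kappa+1}.\tag{4.2}$$

**Proof.** Let $H_r$ be the maximum in Lemma 4.1. System (4.1) is equivalent to $(\omega,p)=(\omega_r,p_r)$ together with

$$\mu_+H_r=\kappa(1-r).\tag{4.3}$$

We first estimate $H_r$. Since $h(0,r)=h(0,-r)=p+q$, the value of $\mu_+H$ along $p=p_2(\omega)$ tends to $1+r$ as $\omega\to0$. Hence $\mu_+H_r>1+r$.

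At $(\omega_r,p_r)$, put $d=a^2+p\mu_+a(1-a)$. By Lemma 3.3, $d\le r^2$, with equality if $a=b$. We have $\chi(-r;a,\mu_+)=0$, and the values of $\chi(\,\cdot\,;a,\mu_+)$ at $r$ and $-r$ sum to $2r^2+2d$. Thus

$$\mu_+H_r=1-r+\frac{2r^2+2d}{r-a^2}\le1-r+\frac{4r^2}{r-a^2}.\tag{4.4}$$

Next, (3.3), $q<p$ and $d\le r^2$ give

$$(1+r)(r+a^2)=\mu_+(1-a)\,[p(r-a)+qr(1+a)]<2r\mu_+p(1-a)\le\frac{2r(r^2-a^2)}a.$$

With $x=a/r\in(0,1)$, this becomes $x(1+r)(1+x^2r)<2r(1-x^2)$. Since

$$(1+r)(1+x^2r)-2r(1+x^2)=(1-r)(1-x^2r)>0,$$

we obtain $x(1+x^2)<1-x^2$, that is,

$$a<x_0r.\tag{4.5}$$

Consequently $r-a^2>r(1-x_0^2)$, and

$$1+r<\mu_+H_r<1-r+cr.$$

The continuous function $\mu_+H_r-\kappa(1-r)$ is therefore negative at $r=(\kappa-1)/(\kappa-1+c)$ and positive at $r=(\kappa-1)/(\kappa+1)$. So (4.3) has a solution strictly between these values.

Now let $r$ be any solution of (4.3). By Lemmas 3.5 and 4.1, the set of parameters with $\varrho\le r$ consists of the single point $(\omega_r,p_r)$. At this point the inequalities (3.10) are not strict, so $\varrho=r$. Thus $r$ is the global minimum of $\varrho$, and it is attained only there. This also proves that (4.1) has only one solution.

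By Theorem 3.2, $\sup_{\mathcal C}\rho(T)$ equals $\varrho$ when $\varrho<1$ and is at least $1$ otherwise. It therefore has the same minimizer and minimum.

Finally, (4.3), (4.4) and $a<r$ give $(\kappa-1)(1-r)<4r/(1-r)$. This is equivalent to $r>(\sqrt\kappa-1)/(\sqrt\kappa+1)$. □

**Corollary 4.1.** *Let $P=A$ and $\kappa=\mu_{\max}/\mu_{\min}>1$. For*

$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<r<\frac{\kappa-1}{\kappa+3},\tag{4.6}$$

*define*

$$a(r)=\sqrt{r-\frac{4r^2}{(\kappa-1)(1-r)}},\qquad\tau(r)=\frac{\mu_{\max}\,a(r)(1-a(r))}{r^2-a(r)^2}.$$

*(a) The equation*

$$\mu_{\max}\big(1-a(r)^2\big)\Big(\frac1{\tau(r)}+\frac1{1+\tau(r)}\Big)=(1+r)^2\tag{4.7}$$

*has exactly one root in (4.6). This root is $\rho_*=\min_{\omega,\tau>0}\rho(T)$, and the minimum is attained only at*

$$\omega_*=\frac{a(\rho_*)}{1-a(\rho_*)},\qquad\tau_*=\tau(\rho_*).$$

*(b) For fixed $\kappa$, the factor $\rho_*$ is strictly decreasing in $\mu_{\max}$.*

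*(c) If $\kappa\to\infty$ and $\mu_{\max}\to\infty$, then $\kappa(1-\rho_*)\to c$. In particular, the constant $c$ in (4.2) cannot be decreased.*

**Proof.** Take $\gamma_\pm=1$, $\mu_-=\mu_{\min}$ and $\mu_+=\mu_{\max}$. By Corollary 3.1, Theorem 4.1 applies to the individual problem.

(a) Since $a=b$, the first two equations of (4.1) say that $\chi(\lambda;a,\mu_+)=(\lambda+r)^2$. Comparing constant terms and values at $\lambda=1$, this is equivalent to

$$\mu_+pa(1-a)=r^2-a^2,\qquad\mu_+(1-a^2)(p+q)=(1+r)^2.\tag{4.8}$$

As $\chi$ is affine in $\mu$, the third equation of (4.1) becomes

$$(\kappa-1)(1-r)(r-a^2)=4r^2.\tag{4.9}$$

Equation (4.9) has a solution $a\in(0,r)$ precisely when (4.6) holds, and then $a=a(r)$. Substituting in (4.8) gives $\tau=\tau(r)$ and (4.7). All steps are reversible, so Theorem 4.1 proves (a).

(b) Fix $r=\rho_*$, and increase $\mu_+$ while keeping $\kappa$ fixed. The function $\mu_+p_1(\omega)$ does not change. For fixed $\hat p=\mu_+p$, the quantity $\mu_+q=\hat p/(1+\hat p/\mu_+)$ increases. Hence $\mu_+p_2(\omega)$ decreases strictly, and $\omega_r$ increases strictly.

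Since (4.4) is now an equality, $\mu_+H_r$ increases strictly and exceeds $\kappa(1-r)$. By Lemma 3.5, the new optimal factor is at most $r$. It differs from $r$ because (4.3) fails.

(c) By (4.2), $r=\rho_*\to1$. By (4.5) and (4.8), $p\to0$, and so $q/p\to1$. Dividing the two equations in (4.8) gives

$$1+\frac qp=\frac{a(1+r)^2}{(1+a)(r^2-a^2)}.$$

Every limit point of $a$ lies in $[0,x_0]$ and satisfies $(1+a)(1-a^2)=2a$, so it equals $x_0$. Equation (4.9) then gives $\kappa(1-\rho_*)\to4/(1-x_0^2)$. □

**Remark 4.1.** Let $P=A$ and $\kappa>1$. By (4.2) and (4.6),

$$\frac1{\rho_*}=1+\frac{c'}{\kappa-1}\qquad\text{with }4<c'<c.$$

Replacing $Q$ by $\theta Q$ leaves $\kappa$ unchanged. It therefore changes the optimal asymptotic rate $-\log\rho_*$ by a factor below $c/4<1.42$, and a smaller $\theta$ is always better. This is consistent with the insensitivity to $\theta$ observed in [11].

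With the same $Q$, the optimal PAHSS-PTS factor is strictly smaller than the optimal Uzawa factor and strictly larger than the optimal GSOR factor. The comparison with GSOR in [11, Table 1] uses different matrices $Q$ for the two methods.

## 5. Numerical examples

Both examples can be checked in exact arithmetic.

**Example 5.1.** Let $P=A$, $\mu_{\max}=275/162$ and $\kappa=285/29$. For $r=2/3$ we find $a(r)=1/4$ and $\tau(r)=5/6$, and both sides of (4.7) equal $25/9$. By Corollary 4.1,

$$\omega_*=\frac13,\qquad\tau_*=\frac56,\qquad\rho_*=\frac23.$$

At these parameters, the second condition of (1.2) requires $\mu_{\max}<205/126\approx1.627$, whereas $\mu_{\max}\approx1.698$. The conditions of [11] thus exclude the optimal parameters. The exact bound (3.13) is $935/522\approx1.791$. For comparison, the optimal Uzawa and GSOR factors are about $0.815$ and $0.516$.

**Example 5.2.** Condition (C1) need not be necessary for an individual problem with general $P$. Take

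$$A=I_2,\qquad P=\operatorname{diag}(1/9,9),\qquad B=(1,2)^\top,\qquad Q=1,\qquad\omega=\tau=1.$$

Then $E=\operatorname{diag}(0.1,0.9)$. For $r=1$, the left side of (C1) is $1/11+36/19>1$. However, Lemma 3.2 gives

$$\det(\lambda I-T)=\lambda^3+0.355\lambda^2+0.14035\lambda-0.0846.$$

The moduli of the last three coefficients sum to less than $1$, so $\rho(T)<1$.

## 6. Conclusions

We have extended the convergence theory of the PAHSS-PTS methods from $P=A$ to all SPD matrices $P$. For prescribed spectral bounds, the convergence region is exactly (3.12), and within it three quadratics determine the worst-case factor. When $\kappa>1$, the minimizing parameters are the unique solution of (4.1), and $1-\rho_*$ has exact order $1/\kappa$.

For $P=A$ these results describe every individual problem. For general $P$, we have a necessary and sufficient condition for an individual problem in the range (3.8). Outside that range, Theorem 3.1 gives separate necessary and sufficient conditions, and Example 5.2 shows that the sufficient ones can fail for a convergent iteration.

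## References

[1] Z.-Z. Bai, G. H. Golub, *Accelerated Hermitian and skew-Hermitian splitting iteration methods for saddle-point problems*, IMA J. Numer. Anal., 2007, 27, 1–23.

[2] Z.-Z. Bai, G. H. Golub, J.-Y. Pan, *Preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite linear systems*, Numer. Math., 2004, 98, 1–32.

[3] Z.-Z. Bai, B. N. Parlett, Z.-Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math., 2005, 102, 1–38.

[4] Z.-Z. Bai, Z.-Q. Wang, *On parameterized inexact Uzawa methods for generalized saddle point problems*, Linear Algebra Appl., 2008, 428, 2900–2932.

[5] R. E. Bank, B. D. Welfert, H. Yserentant, *A class of iterative methods for solving saddle point problems*, Numer. Math., 1990, 56, 645–666.

[6] M. Benzi, G. H. Golub, J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 2005, 14, 1–137.

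[7] L. Chen, Y. Wu, *Convergence analysis for a class of iterative methods for solving saddle point systems*, arXiv:1710.03409.

[8] H. C. Elman, G. H. Golub, *Inexact and preconditioned Uzawa algorithms for saddle point problems*, SIAM J. Numer. Anal., 1994, 31, 1645–1661.

[9] Z.-H. Huang, T.-Z. Huang, *Spectral properties of the preconditioned AHSS iteration method for generalized saddle point problems*, Comput. Appl. Math., 2010, 29, 269–295.

[10] Z.-D. Huang, H.-D. Wang, *On the optimal convergence factor of the accelerated parameterized inexact Uzawa method with three parameters for augmented systems*, Numer. Linear Algebra Appl., 2018, 25(5).

[11] J. Li, C. Ma, *PAHSS-PTS alternating splitting iterative methods for nonsingular saddle point problems*, J. Appl. Anal. Comput., 2019, 9(3), 829–839.

[12] Y. Notay, *A new analysis of block preconditioners for saddle point problems*, SIAM J. Matrix Anal. Appl., 2014, 35, 143–173.

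[13] Y. Notay, *Convergence of some iterative methods for symmetric saddle point linear systems*, SIAM J. Matrix Anal. Appl., 2019, 40, 122–146.

[14] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.

[15] W. Zulehner, *Analysis of iterative methods for saddle point problems: a unified approach*, Math. Comp., 2002, 71, 479–505.
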